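# Linear Speedup Beyond the Nesterov Limit: The Optimal Round Complexity of Federated Linear Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated method has linear speedup when multiplying the number of devices divides the number of rounds by the same factor. This holds only up to a critical number of devices, which for general smooth convex losses is attained by Nesterov-accelerated minibatch SGD. We determine the critical number for linear prediction, including least squares, logistic regression and the squared hinge loss, when the server sees only averaged stochastic gradients. With $N$ devices and $R$ rounds, the optimal error is, up to absolute constants,
$$\min\Big\{lB^2,\ \frac{lB^2}{R^3}+\frac{lB^2}{NR}+\frac{\sigma B}{\sqrt{NR}}\Big\},$$
where $l$ bounds the squared feature norm, $B$ the distance to a minimizer, and $\sigma^2$ the gradient variance there. Linear speedup therefore extends to $N\asymp R^5$ instead of $R^3$, and in the overparameterized setting to $N\asymp R^2$ instead of $R$. The upper bound allows non-*i.i.d.* data and partial participation. It follows from a single theorem for arbitrary smooth convex losses, which discounts the large curvature eigenvalues while keeping both noise terms optimal.

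## 1 Introduction

In federated learning (FL), a server fits one model to data that stays on many devices (McMahan et al., 2017). Devices are plentiful and synchronization is slow, so one would like to spend a given budget of stochastic gradients in as few rounds as possible. Two obstacles determine how far this can go.

1) **Gradient noise:** the average of $N$ stochastic gradients has variance proportional to $1/N$, so adding devices reduces this source of error.

2) **Curvature:** even exact gradients must be queried sequentially, so some error remains however many devices participate.

Linear speedup ends when the second obstacle overtakes the first. For general smooth convex losses, the curvature term is of order $1/R^2$, and accelerated minibatch SGD attains it together with the optimal noise terms (Lan, 2012; Cotter et al., 2011; Dekel et al., 2012; Woodworth and Srebro, 2021).

Qu et al. (2023) studied the range of linear speedup for overparameterized Federated Averaging (FedAvg). Their key step, building on Ma et al. (2018), bounds the variance of the averaged gradient by $O(l/N)$ times the optimality gap and absorbs it into the progress of each step. They also suggested that linear regression should allow a wider range of $N$ than general losses. This leads to questions outside their analysis of FedAvg. What is the widest range that *any* method can attain for linear predictors? Does it require a quadratic loss, or interpolation? We answer both questions.

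| Method | Worst-case error | Range, $\sigma=1$ | Range, $\sigma=0$ |
|---|---|---|---|
| FedAvg, one local step | $\frac1R+\frac{\sigma}{\sqrt{NR}}$ | $N\lesssim R$ | $N\lesssim1$ |
| Accelerated minibatch SGD | $\frac1{R^2}+\frac1{NR}+\frac{\sigma}{\sqrt{NR}}$ | $N\lesssim R^3$ | $N\lesssim R$ |
| This paper (optimal) | $\frac1{R^3}+\frac1{NR}+\frac{\sigma}{\sqrt{NR}}$ | $N\lesssim R^5$ | $N\lesssim R^2$ |

*Table 1: Range of linear speedup for linear prediction, with $l=B=1$ and one sample per device per round.*

### 1.1 Our Contributions

First, we give a stochastic method whose curvature term ignores the large eigenvalues of an unknown smoothness matrix, while its noise terms match those of accelerated minibatch SGD (Theorem 1). For linear prediction it attains the last row of Table 1 (Theorem 2). It needs no function values, Hessians or individual gradients.

Second, for overparameterized problems with condition number $\kappa$, we obtain geometric convergence in $\tilde O(\kappa^{1/3}+\kappa/N)$ rounds (Theorem 3). Linear speedup thus holds up to about $\kappa^{2/3}$ devices instead of $\kappa^{1/2}$.

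Third, we prove that the rate in Table 1 is optimal among randomized methods, already for least squares. We also show that local gradient steps at bounded points cannot improve the $1/R^3$ term on heterogeneous data (Theorem 4).

### 1.2 Connections with Minibatch and Spectrum-Adaptive Optimization

The closest guarantee in our setting is the accelerated minibatch bound of Woodworth and Srebro (2021). Novoselov et al. (2026) study local steps and sample reuse under interpolation with identically distributed devices, and their curvature terms also decay as $1/R^2$. Garg and Dereziński (2026) study minibatch speedup for classical momentum.

Cube-root complexities are known with exact oracles. For quadratics they come from the behavior of conjugate gradients on outlying eigenvalues (Axelsson and Lindskog, 1986). Liu et al. (2023) prove nearly matching bounds for quadratics of bounded trace, and weaker upper bounds for convex functions with Lipschitz Hessian. Karmarkar et al. (2025) obtain the corresponding exponent for composite bilinear games, using exact products with the data matrix and its transpose.

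The difficulty here is noise. At the critical number of devices, each averaged gradient has error about $\sqrt R\,\varepsilon/B$, where $\varepsilon$ is the target accuracy. Reducing this to $\varepsilon/B$ by larger minibatches would multiply the work by $R$.

We use several existing ideas. Continuous exponential weights with a Gaussian prior are discussed by van der Hoeven et al. (2018). The damped momentum update is due to Carmon et al. (2022). Bubeck and Lee (2016) combine acceleration with cutting-plane centers. Our distinction between steps that make progress and steps that learn curvature resembles that of Karmarkar et al. (2025). The lower bounds adapt the Wishart argument of Braverman et al. (2020) and the chains of Arjevani and Shamir (2015) and Woodworth and Srebro (2016).

## 2 Setup

We minimize
$$F(w)=\sum_{k=1}^Np_kF_k(w),\qquad F_k(w)=\mathbb E_{\xi\sim\mathcal D_k}\,\ell(w;\xi),\qquad w\in\mathbb R^d,$$
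where $p_k\ge0$, $\sum_kp_k=1$, and the local distributions $\mathcal D_k$ are arbitrary.

A *minibatch of effective size $b$* is a random function $f=\sum_iq_i\,\ell(\cdot\,;\xi_i)$. The samples are independent, the weights are fixed with $0\le q_i\le1/b$ and $\sum_iq_i=1$, and $\mathbb Ef=F$. This covers two cases.

- **Full participation:** each device draws $E$ samples of weight $p_k/E$. Then $b=NE/\nu_{\max}$, where $\nu_{\max}=N\max_kp_k$.
- **Partial participation:** $K$ devices are drawn independently with probabilities $p_k$, and each draws one sample. Then $b=K$.

In one round of an *averaging protocol*, the server broadcasts a point $w$ and receives $\nabla f(w)$. It chooses whether $f$ is a fresh minibatch or the previous one. Our method uses each minibatch in at most two consecutive rounds.

### 2.1 Assumptions

**Assumption 1 (Smooth convex losses).** Each $\ell(\cdot\,;\xi)$ is convex with $l$-Lipschitz gradient.

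**Assumption 2 (Noise at the optimum).** $F$ has a minimizer $w^*$ with $\|w_0-w^*\|\le B$ and $\mathbb E\|\nabla f(w^*)\|^2\le\sigma^2/b$. We write $F^*=F(w^*)$.

With full participation, $\sigma^2$ can be taken to be the $p_k$-weighted average of the local variances at $w^*$, so heterogeneity does not enter. In the overparameterized setting, $w^*$ minimizes every loss and $\sigma=0$.

**Assumption 3 (Matrix smoothness).** There is an unknown $\Sigma\succeq0$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, such that for all $w,v$,
$$F(w+v)\le F(w)+\langle\nabla F(w),v\rangle+\tfrac12v^\top\Sigma v.$$

We measure the curvature above a level $\lambda>0$ by
$$d_\Sigma(\lambda)=\sum_{i:\lambda_i>\lambda}\log(\lambda_i/\lambda).$$

*Linear prediction* means that $\ell(w;\xi)=\phi_\xi(\langle x_\xi,w\rangle)$, where $\|x_\xi\|^2\le l$ and $\phi_\xi$ is convex with 1-Lipschitz derivative. Assumptions 1 and 3 then hold with $\Sigma=\sum_kp_k\mathbb E_{\mathcal D_k}x_\xi x_\xi^\top$, and $\operatorname{tr}\Sigma\le l$.

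### 2.2 The Algorithm

The inputs are $l,B,\sigma,b$, an integer $J\ge1$ and a level $\lambda>0$. Fix the absolute constants $c=10^{-4}$, $\epsilon_0=c^4/400$ and $C_0=200/(c\epsilon_0)$, and set
$$s^2=\frac{B^2}J,\qquad T=\frac{32J}{c^2},\qquad \Lambda=C_0\Big(\frac{\lambda B^2}{J}+\frac{lB^2}{b}+\sigma B\sqrt{\frac Jb}\Big).$$
Write $\|v\|_C=(v^\top Cv)^{1/2}$ and $t_+=\max\{t,0\}$.

The server keeps a model $y$, a weight $A$ and a density $\pi$. Initially $y=w_0$, $A=0$ and $\pi=\mathcal N(w_0,s^2I)$. One iteration is as follows.

1. Let $z$ and $C$ be the mean and covariance of $\pi$. Let $a>0$ solve $\Lambda a^2=A+a$. Set $\alpha=a/(A+a)$ and $w=(1-\alpha)y+\alpha z$.

2. Obtain the gradients $g_1,g_2,g$ at $w$ of three independent minibatches $f_1,f_2,f$. Let $\tilde g$ be whichever of $g_1,g_2$ has the larger $\|\cdot\|_C$. Set $\eta=\min\{a,\ c/\|\tilde g\|_C\}$.

3. If $\eta<a$, set $\Delta=-60\eta C\tilde g$ and $w'=w+\alpha\Delta$, and obtain $\delta=\nabla f(w')-g$.

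4. Choose a point $v$ and a convex function $\psi$ according to three cases.
   - **Full step** ($\eta=a$): $v=w$ and $\psi(u)=\eta\langle g,u-z\rangle$.
   - **Descent step** ($\eta<a$ and $\eta\|\delta\|_C<c/4$): $v=w'$ and $\psi(u)=\eta\langle g,u-z\rangle$.
   - **Curvature step** (otherwise): $v=w$ and, with $\theta=c/(4\eta\|\delta\|_C)\le1$,
$$\psi(u)=\eta\langle g,u-z\rangle+\theta\eta\,\langle\delta,u-z-\Delta\rangle_+.$$

5. With $\gamma=\eta/a$, update
$$A^+=A+\eta,\qquad y^+=\frac{(1-\gamma)Ay+\gamma(A+a)v}{A^+},\qquad \pi^+\propto\pi e^{-\psi}.$$

The algorithm returns $y$ after $J$ full steps or $T$ iterations, whichever comes first. It uses at most $4T=O(J)$ rounds. We count rounds and gradient evaluations, and treat the server's computation of $z$ and $C$ as exact.

## 3 Linear Speedup Analysis

Complete proofs are in Appendix B. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ in the theorems are absolute.

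### 3.1 Convex Smooth Objectives

**Theorem 1.** *Under Assumptions 1–3, if $d_\Sigma(\lambda)\le J$, then with probability at least $3/4$ the output satisfies*
$$F(y)-F^*=O\Big(\frac{\lambda B^2}{J^2}+\frac{lB^2}{bJ}+\frac{\sigma B}{\sqrt{bJ}}\Big).$$

**Proof sketch.** We replace the squared distance in Nesterov's potential by $\mathrm{KL}(Q\|\pi)$. Here $Q$ is a Gaussian centered at $w^*$ that is narrow in the directions of large curvature. The initial potential is at most $J$, and a full step raises it by at most a constant in expectation.

When a step is damped, the gradient is large relative to the spread of $\pi$. Either the probe $w'$ makes substantial descent, or it exposes curvature. In the second case, the hinge in $\psi$ removes mass from $\pi$. Both cases lower the potential, so only $O(J)$ steps are damped in expectation.

The hinge never has to be a valid cutting plane for $F$. Its value at $w^*$ is bounded by a Bregman divergence of the minibatch, which cancels in expectation against the same divergence of $F$. This is why noisy gradients suffice. As in Qu et al. (2023), the part of the variance that grows with the optimality gap is controlled by the potential itself.

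**Comparison with related works.** Taking $\lambda=\lambda_1$ recovers the accelerated minibatch rate with constant probability. If $\lambda_i\le l\,i^{-p}$, then $\lambda=l(p/J)^p$ is admissible, because $\sum_{i\le m}\log(m/i)\le m$ for every $m>0$. The curvature term then decays as $J^{-2-p}$, and the noise terms are unchanged.

### 3.2 Linear Prediction

**Theorem 2.** *For linear prediction under Assumption 2 and every $R\ge1$, there is an averaging protocol with at most $R$ rounds whose output satisfies, with probability at least $3/4$,*
$$F(\hat w)-F^*=O\Big(\min\Big\{lB^2,\ \frac{lB^2}{R^3}+\frac{lB^2}{bR}+\frac{\sigma B}{\sqrt{bR}}\Big\}\Big).$$

**Linear speedup.** The last two terms depend only on $bR$. They dominate $lB^2/R^3$ whenever
$$b\lesssim R^2+\frac{\sigma^2R^5}{l^2B^2}.$$

**Communication complexity.** Fix $l,B,\sigma>0$ and a budget of $n=bR$ stochastic gradients. The optimal statistical error is reached in $O(n^{1/6})$ rounds, against $O(n^{1/4})$ for accelerated minibatch SGD. When $\sigma=0$, the counts are $O(n^{1/3})$ and $O(n^{1/2})$.

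## 4 Geometric Convergence in Overparameterized Settings

Let $\mathcal X$ be the span of the features. An overparameterized objective is flat in directions orthogonal to $\mathcal X$, so we require growth only along $\mathcal X$.

**Theorem 3.** *In the setting of Theorem 2, suppose that $w^*\in w_0+\mathcal X$ and that $F(w)-F^*\ge\frac\mu2\|w-w^*\|^2$ on $w_0+\mathcal X$, where $0<\mu\le l$. Let $\kappa=l/\mu$, let $m\ge1$ be an integer, and let $\beta\in(0,1)$. With probability at least $1-\beta$, a restarted protocol finds $\hat w$ with $\|\hat w-w^*\|\le2^{-m}B$ in*
$$O\Big(\Big[m\Big(\kappa^{1/3}+\frac\kappa b\Big)+\frac{4^m\sigma^2}{b\mu^2B^2}\Big]\log\frac{2m}\beta\Big)$$
*rounds.*

**Linear speedup.** For $\sigma=0$, convergence is geometric and the speedup is linear for $b\lesssim\kappa^{2/3}$.

**Comparison with related works.** Theorem 6 of Qu et al. (2023) states a range $N=O(\kappa)$ for FedAvg on least squares. That range cannot hold in general. With one local step, the mean iterate follows gradient descent, which is unstable for step sizes above $2/\lambda_1$. A step size of order $N/l$ therefore requires $N=O(l/\lambda_1)$. Our proofs use their variance mechanism but not that statement.

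## 5 Matching Lower Bounds

Consider full participation with equal weights, where each device draws at most $E$ samples per round. Besides averaging protocols, we consider *local protocols*. In these, each device makes up to $E$ adaptive value and gradient queries to its own sample losses per round, and all replies are shared after the round. Queries and output must lie within $\varrho B$ of $w_0$, for an arbitrary $\varrho$ that does not depend on the dimension.

**Theorem 4.** *Fix $l,B,\sigma,N,E,R$ and a randomized protocol with $R$ rounds. In each case below, some linear prediction problem satisfying Assumption 2 forces the stated error with probability greater than $1/4$.*

*(a) For any protocol, the error is $\Omega\big(\frac{lB^2}{NER}+\min\{lB^2,\frac{\sigma B}{\sqrt{NER}}\}\big)$ on a least squares problem.*

*(b) For an averaging protocol with $N\ge26(R+1)$, the error is $\Omega(lB^2/R^3)$ on an interpolating least squares problem with $\kappa=O(R^3)$.*

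*(c) For a local protocol with $N\ge R+1$, the error is $\Omega(lB^2/R^3)$ on an interpolating squared hinge problem.*

If $E=1$ and $N<26(R+1)$, part (a) already gives $\Omega(lB^2/R^3)$. Theorems 2 and 4 therefore establish the rate in the abstract for all $N$ and $R$. The interpolating instances in (a) and (b) also show that both terms of $\kappa^{1/3}+\kappa/N$ are necessary up to logarithms.

Our algorithm can be confined to the ball of radius $8B$ around $w_0$ (Appendix B.1). By (c), it is thus also optimal among local protocols with $\varrho\ge8$, for every $E$, when $N\ge R+1$.

## 6 Concluding Remarks

We have determined the number of devices that linear prediction can use with linear speedup, with or without interpolation. The result concerns rounds and gradient evaluations. The constants are large, and the server must compute moments of an explicit log-concave density, so a practical version remains to be found. The lower bounds do not cover devices that transmit their data. We also do not know whether the same rate is possible when each minibatch is evaluated only once.

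## Appendix A. Technical Lemmas

Write $D_h(v,w)=h(v)-h(w)-\langle\nabla h(w),v-w\rangle$. Suppose $h$ is convex and satisfies the inequality of Assumption 3 with a matrix $M\succ0$. Then $\delta=\nabla h(v)-\nabla h(w)$ obeys
$$\|\delta\|_{M^{-1}}^2\le2D_h(v,w),\qquad \|\delta\|_{M^{-1}}^2\le\langle\delta,v-w\rangle\le\|v-w\|_M^2.\tag{1}$$
This is Theorem 2.1.5 of Nesterov (2004) after a change of variables. We also use the Gibbs variational inequality
$$\mathbb E_Qh\le\mathrm{KL}(Q\|\pi)+\log\mathbb E_\pi e^h.\tag{2}$$

The first lemma is the variance bound behind Ma et al. (2018) and Qu et al. (2023), with noise at the optimum included.

**Lemma 1.** *For every $w$, $\ \mathbb E\|\nabla f(w)-\nabla F(w)\|^2\le\big(2\sigma^2+4l(F(w)-F^*)\big)/b$.*

*Proof.* Let $d_i=\nabla\ell(w;\xi_i)-\nabla\ell(w^*;\xi_i)$. Then
$$\nabla f(w)-\nabla F(w)=\nabla f(w^*)+\sum_iq_i(d_i-\mathbb Ed_i).$$
By independence and (1), the sum has second moment at most
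$$\frac1b\sum_iq_i\mathbb E\|d_i\|^2\le\frac{2l}bD_F(w,w^*)=\frac{2l}b(F(w)-F^*).$$
Assumption 2 and $\|x+x'\|^2\le2\|x\|^2+2\|x'\|^2$ finish the proof. ∎

Every density in the algorithm has the form $\pi(u)\propto\exp(-\|u-w_0\|^2/2s^2-h(u))$ with $h$ convex. We use two published facts about such densities.

First, the covariance satisfies $C\preceq s^2I$ (Brascamp and Lieb, 1976). Exponential tilts of $\pi$ have the same form, so the logarithmic moment generating function has Hessian at most $s^2I$. Hence, for every vector $x$,
$$\log\mathbb E_\pi e^{\langle x,u-z\rangle}\le s^2\|x\|^2/2.\tag{3}$$

Second, linear marginals of $\pi$ are log-concave. A real log-concave variable $X$ with mean 0 and variance 1 has density at most 1 and satisfies $\mathbb P(|X|>t)\le e^{1-t}$ (Lovász and Vempala, 2007, Lemmas 5.5 and 5.7). Integrating gives
$$\mathbb EX_+\ge\tfrac18,\qquad \mathbb E|X|^j\le e\,j!\quad(j\ge1).\tag{4}$$

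**Lemma 2.** *Let $\|p\|_C\le c$ and let $x$ be any vector. Then*
$$\log\mathbb E_\pi e^{-\langle x,u-z\rangle}\le25c^2+s^2\|x-p\|^2.$$
*If also $\|h\|_C=c/4$ and $0\le t\le15c^2$, then*
$$\log\mathbb E_\pi e^{-\langle x,u-z\rangle-(\langle h,u-z\rangle-t)_+}\le-c^2+s^2\|x-p\|^2.$$

*Proof.* Take $h=0$ and $t=0$ for the first claim. Put $U=\langle p,u-z\rangle$, $W=\langle h,u-z\rangle$ and $H=(W-t)_+$. By Cauchy–Schwarz and (3), the left side is at most
$$s^2\|x-p\|^2+\tfrac12\log\mathbb E_\pi e^{-2U-2H}.$$
Let $r(\zeta)=e^\zeta-1-\zeta$. Since $r(\zeta)\le r(|\zeta|)$ and $0\le H\le|W|$, convexity gives
$$r(-2U-2H)\le\tfrac12r(4|U|)+\tfrac12r(4|W|).$$
Both $U$ and $W$ have standard deviation at most $c$. By (4), the right side has mean at most $e\sum_{j\ge2}(4c)^j\le50c^2$. Since $\mathbb EU=0$,
$$\tfrac12\log\mathbb E_\pi e^{-2U-2H}\le25c^2-\mathbb EH.$$
This proves the first claim. For the second, (4) gives $\mathbb EH\ge c/32-15c^2\ge26c^2$. ∎

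## Appendix B. Proof of Convergence Results

Subtract a constant so that $F^*=0$. Let $M$ have the eigenvectors of $\Sigma$ and eigenvalues $\max\{\lambda_i,\lambda\}$. Define
$$S=s^2\lambda M^{-1}\preceq s^2I,\qquad Q=\mathcal N(w^*,S),\qquad \Psi=AF(y)+\mathrm{KL}(Q\|\pi)\ge0.$$
These objects appear only in the analysis. We state the key lemma, deduce the theorems, and then prove the lemma.

**Lemma 3 (One step progress).** *Condition on the history before one of the first $T$ iterations. If $\Psi\le16J$, then*
$$\mathbb E\Psi^+\le\Psi-\tfrac12c^2+26c^2\,\mathbb P(\text{full step}).$$

We also record that $\Lambda a^2=A+a$ implies
$$a\alpha=\frac1\Lambda,\qquad \frac1{2\sqrt\Lambda}\le\sqrt{A+a}-\sqrt A\le\frac1{\sqrt\Lambda}.\tag{5}$$
Consequently $A\ge J^2/(4\Lambda)$ after $J$ full steps, and $a\le T/\Lambda$ throughout.

### B.1 Proofs of the Theorems

*Proof of Theorem 1.* With $r_i=\lambda/\max\{\lambda_i,\lambda\}\le1$, the initial potential is
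$$\Psi_0=\frac{\|w^*-w_0\|^2}{2s^2}+\frac12\sum_i(r_i-1-\log r_i)\le\frac J2+\frac{d_\Sigma(\lambda)}2\le J.$$
Let $\tau$ be the first $t$ at which $\Psi_t>16J$, or $J$ full steps have been made, or $t=T$. Summing Lemma 3 up to this bounded stopping time gives
$$\mathbb E\Psi_\tau+\tfrac12c^2\,\mathbb E\tau\le J+26c^2J\le2J.$$
By Markov's inequality, $\mathbb P(\Psi_\tau>16J)\le1/8$ and $\mathbb P(\tau=T)\le4J/(c^2T)=1/8$. Outside these two events, the algorithm stops at time $\tau$ after $J$ full steps, and
$$F(y)\le\frac{16J}A\le\frac{64\Lambda}J.$$
Substituting $\Lambda$ gives the claim. ∎

On this successful event, (2) and (3) give $\|z-w^*\|^2\le2s^2\,\mathrm{KL}(Q\|\pi)\le32B^2$ at every iteration. All queries and the output are convex combinations of points $z$ and $z+\Delta$, and $\|\Delta\|\le s\le B$ by Lemma 5 below. They therefore lie within $8B$ of $w_0$. Aborting on leaving that ball preserves the guarantee.

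*Proof of Theorem 2.* Returning $w_0$ gives error at most $lB^2/2$. This covers the first term of the minimum and the case $R<128/c^2$. Otherwise, take $J=\lfloor c^2R/128\rfloor$ and $\lambda=l/J$. Then $4T\le R$ and $d_\Sigma(\lambda)\le\operatorname{tr}\Sigma/\lambda\le J$, so Theorem 1 applies. ∎

*Proof of Theorem 3.* All gradients lie in $\mathcal X$, so $\pi$ keeps its initial Gaussian factor on $\mathcal X^\perp$. Hence all iterates stay in $w_0+\mathcal X$.

Suppose the current point is within $r$ of $w^*$. Theorem 2, with $O(\kappa^{1/3}+\kappa/b+\sigma^2/(b\mu^2r^2))$ rounds, gives error at most $\mu r^2/72$ with probability at least $3/4$. Such an output is within $r/6$ of $w^*$.

We amplify as in Nemirovski and Yudin (1983). Run $\lceil8\log(m/\beta)\rceil$ independent copies. By Hoeffding's inequality, more than half succeed with probability at least $1-\beta/m$. On that event some output is within $r/3$ of more than half of the outputs. Any such output is within $r/3$ of a successful one, and hence within $r/2$ of $w^*$.

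Repeat this for $r=B,B/2,\dots,2^{1-m}B$, and sum the rounds and failure probabilities. ∎

### B.2 Deferred Proofs of Key Lemmas

Throughout, we condition on the history before the iteration. Put $\bar g=\nabla F(w)$ and $w^\circ=(1-\alpha)y+\alpha w^*$. Then $w-w^\circ=\alpha(z-w^*)$ and $F(w^\circ)\le(1-\alpha)F(y)$. Multiplying the identity $F(w)=F(w^\circ)+\langle\bar g,w-w^\circ\rangle-D_F(w^\circ,w)$ by $A+a=a/\alpha$ gives
$$(A+a)F(w)\le AF(y)+a\langle\bar g,z-w^*\rangle-\frac a\alpha D_F(w^\circ,w).\tag{6}$$

**Lemma 4 (Bounding gradient variance).** *Write $g_3=g$. If $\Psi\le16J$, then $\mathbb E[\eta^2s^2\|g_i-\bar g\|^2]\le\epsilon_0$ for $i=1,2,3$.*

*Proof.* Let $\rho=\max\{1,a\|\bar g\|_C\}$. Apply (2) and Lemma 2 with $x=p=ca\bar g/\rho$ to get
$$\frac c\rho\,a\langle\bar g,z-w^*\rangle\le\mathrm{KL}(Q\|\pi)+1.$$
By (6), it follows that
$$\Lambda a^2F(w)=(A+a)F(w)\le\frac\rho c(\Psi+1)\le\frac{17\rho J}c.$$
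Lemma 1, the bound $a\le T/\Lambda$ and the definition of $\Lambda$ now give
$$V:=a^2s^2\,\mathbb E\|g_i-\bar g\|^2\le\frac{2\sigma^2B^2T^2}{bJ\Lambda^2}+\frac{68\rho\,lB^2}{c\,b\Lambda}\le\frac{2048}{c^4C_0^2}+\frac{68\rho}{cC_0}\le\epsilon_0\rho.$$

Choose $j\in\{1,2\}$ with $j\ne i$, and let $\gamma_j=\min\{1,c/(a\|g_j\|_C)\}$. Then $\eta\le a\gamma_j$, and $\gamma_j$ is independent of $g_i$. The quantity to be bounded is therefore at most $V\,\mathbb E\gamma_j^2$. If $\rho=1$, we are done.

Suppose $\rho>1$. Then $\gamma_j\le2c/\rho$ unless $a\|g_j-\bar g\|_C>\rho/2$. Since $C\preceq s^2I$, the latter event has probability at most $4V/\rho^2$. Thus
$$V\,\mathbb E\gamma_j^2\le\frac{4c^2V+4V^2}{\rho^2}\le4c^2\epsilon_0+4\epsilon_0^2\le\epsilon_0.\qquad∎$$

**Lemma 5 (Bounding the probe).** *Condition also on $f_1,f_2$, and suppose $\eta<a$. Let $\omega=\eta\langle\delta,\Delta\rangle$, $\bar\omega=\mathbb E\omega$ and $Y=(\bar\omega-2\omega)_+$. Then*
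$$\|\Delta\|\le s,\qquad0\le\omega\le60c\,\eta\|\delta\|_C,\qquad\mathbb EY\le\epsilon_0,\qquad\mathbb E\,\eta^2\|\delta\|_S^2\le\epsilon_0\bar\omega.$$

*Proof.* Here $\eta\|\tilde g\|_C=c$. Hence $\|\Delta\|\le60cs\le s$, and the upper bound on $\omega$ follows from Cauchy–Schwarz. By (5) and the definition of $\Lambda$,
$$\eta\alpha s^2(\lambda+l/b)\le1/C_0\le\epsilon_0.\tag{7}$$

Write $\delta=\sum_iq_i\delta_i$, where $\delta_i=\nabla\ell(w';\xi_i)-\nabla\ell(w;\xi_i)$. These vectors are independent, because $w'$ does not depend on $f$. By (1),
$$0\le\langle\delta_i,\Delta\rangle\le l\alpha s^2,\qquad\|\delta_i\|^2\le l\alpha\langle\delta_i,\Delta\rangle.$$
The first pair of inequalities gives $\omega\ge0$ and
$$\operatorname{Var}\omega\le\frac{\eta l\alpha s^2}b\,\bar\omega\le\epsilon_0\bar\omega.$$
If $\bar\omega=0$, then $Y=0$. Otherwise $Y\le(\bar\omega-\omega)^2/\bar\omega$. In both cases $\mathbb EY\le\epsilon_0$.

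Let $\bar\delta=\nabla F(w')-\nabla F(w)$. The bound on $\|\delta_i\|^2$ gives $\mathbb E\|\delta-\bar\delta\|^2\le(l\alpha/b)\langle\bar\delta,\Delta\rangle$. Applying (1) to $F$ with $M\succeq\Sigma$ gives $\|\bar\delta\|_S^2\le s^2\lambda\alpha\langle\bar\delta,\Delta\rangle$. Since $S\preceq s^2I$,
$$\mathbb E\,\eta^2\|\delta\|_S^2\le\eta\alpha s^2(\lambda+l/b)\,\bar\omega,$$
and (7) finishes the proof. ∎

*Proof of Lemma 3.* Let $\mathbf 1_{\rm full},\mathbf 1_{\rm des},\mathbf 1_{\rm cur}$ indicate the three types of step.

**The objective term.** Convexity gives $A^+F(y^+)\le(1-\gamma)AF(y)+\gamma(A+a)F(v)$ and $F(w')-F(w)\le\alpha\langle\nabla F(w'),\Delta\rangle$. Together with (6), these yield
$$A^+F(y^+)-AF(y)\le\eta\langle\bar g,z-w^*\rangle-\frac\eta\alpha D_F(w^\circ,w)+\mathbf 1_{\rm des}\,\eta\langle\nabla F(w'),\Delta\rangle.\tag{8}$$

**The divergence term.** With $Z=\mathbb E_\pi e^{-\psi}$,
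$$\mathrm{KL}(Q\|\pi^+)-\mathrm{KL}(Q\|\pi)=\mathbb E_Q\psi+\log Z.$$
Whenever a probe is made, the three-point identity and convexity of $f$ give
$$\alpha\langle\delta,w^*-z-\Delta\rangle=\langle\delta,w^\circ-w'\rangle=D_f(w^\circ,w)-D_f(w^\circ,w')-D_f(w',w)\le D_f(w^\circ,w).$$
Also $D_f\ge0$, $\theta\le1$ and $\mathbb E_Q|\langle\delta,u-w^*\rangle|\le\|\delta\|_S$. So in all three cases
$$\mathbb E_Q\psi\le\eta\langle g,w^*-z\rangle+\frac\eta\alpha D_f(w^\circ,w)+\mathbf 1_{\rm cur}\,\theta\eta\|\delta\|_S.\tag{9}$$

The weight $\eta$ is independent of $f$, and $\mathbb Ef=F$. The first two terms on the right of (8) and (9) therefore cancel in expectation, leaving
$$\mathbb E\Psi^+-\Psi\le\mathbb E\big[\log Z+\mathbf 1_{\rm des}\,\eta\langle\nabla F(w'),\Delta\rangle+\mathbf 1_{\rm cur}\,\theta\eta\|\delta\|_S\big].\tag{10}$$

**The three cases.** Apply Lemma 2 with $x=\eta g$ and $p=\eta\tilde g$. In a full or descent step,
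$$\log Z\le25c^2+s^2\eta^2\|g-\tilde g\|^2.$$
In a curvature step, take also $h=\theta\eta\delta$ and $t=\theta\omega$. Then $\|h\|_C=c/4$, and $0\le t\le15c^2$ by Lemma 5. Hence
$$\log Z\le-c^2+s^2\eta^2\|g-\tilde g\|^2.$$
In a descent step, $\eta\langle\tilde g,\Delta\rangle=-60c^2$ and $\omega\le15c^2$, so $\bar\omega\le30c^2+Y$. Hence
$$\eta\langle\nabla F(w'),\Delta\rangle=\eta\langle\tilde g,\Delta\rangle+\eta\langle\bar g-\tilde g,\Delta\rangle+\bar\omega\le-30c^2+s\eta\|\bar g-\tilde g\|+Y.$$
The expression inside the expectation in (10) is thus at most
$$-c^2+26c^2\,\mathbf 1_{\rm full}+s^2\eta^2\|g-\tilde g\|^2+s\eta\|\bar g-\tilde g\|+\mathbf 1_{\rm des}Y+\mathbf 1_{\rm cur}\,\theta\eta\|\delta\|_S.\tag{11}$$

**The four error terms.** Since $\tilde g\in\{g_1,g_2\}$, Lemma 4 gives $\mathbb E\,s^2\eta^2\|\tilde g-\bar g\|^2\le2\epsilon_0$. The first two error terms in (11) therefore have means at most $6\epsilon_0$ and $\sqrt{2\epsilon_0}$. The third has mean at most $\epsilon_0$ by Lemma 5.

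For the fourth, condition on $f_1,f_2$. In a curvature step, $\theta^2\bar\omega\le2\theta\omega+Y\le30c^2+Y$. Cauchy–Schwarz and Lemma 5 give
$$\mathbb E[\mathbf 1_{\rm cur}\theta\eta\|\delta\|_S]\le\big(\epsilon_0\,\mathbb E[\mathbf 1_{\rm cur}\theta^2\bar\omega]\big)^{1/2}\le\sqrt{\epsilon_0}.$$
The four means sum to at most $10\sqrt{\epsilon_0}=c^2/2$, which proves the lemma. ∎

## Appendix C. Proof of the Lower Bounds

We take $w_0=0$. Rescaling the parameter and the loss changes $l$ and $B$ while preserving the ratio of the error to $lB^2$. In (b) and (c) we may therefore choose convenient values of $l$ and $B$.

### C.1 The Noise Terms

*Proof of Theorem 4(a).* We use two standard one-dimensional constructions. Let $n=NER$ and $w^*\in\{-B,B\}$, and give all devices the same distribution.

First, let the loss be $\frac l2(w-w^*)^2$ with probability $1/(8n)$, and zero otherwise. This instance interpolates and has $\kappa=8n$. With probability at least $7/8$, all $n$ samples have zero loss and reveal nothing. For one of the two signs, the error is therefore at least $lB^2/(16n)$ with probability at least $7/16$.

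Second, let the loss be $\frac h2(w-\xi)^2$, where $\xi=\pm4B\sqrt n$ has mean $w^*$ and $h=\min\{l,\sigma/(4B\sqrt n)\}$. The gradient variance is at most $\sigma^2$. With $t=1/(4\sqrt n)$, the two laws of the $n$ samples have KL divergence
$$nt\log\frac{1+t}{1-t}\le3nt^2=\frac3{16}.$$
By Pinsker's inequality, their total variation distance is below $1/3$. For one sign, the error is at least $hB^2/2$ with probability at least $1/3$.

Choosing the instance with the larger bound proves (a). ∎

### C.2 Averaging Protocols on Least Squares

**Lemma 6.** *Let $n=26m$, and let $G$ be a $k\times(n+1)$ matrix of independent standard Gaussians. For any procedure making $m$ adaptive queries $q\mapsto G^\top Gq$, the transcripts for $k=n$ and $k=n+1$ are within total variation distance $1/10$.*

*Proof.* Fix the procedure's random seed. By Gram–Schmidt, we may assume that the queries $q_1,\dots,q_m$ are orthonormal. Let $V_t=\operatorname{span}(q_1,\dots,q_{t-1})^\perp$. We claim that before query $t$,
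$$G^\top G=\sum_{i<t}r_ir_i^\top+G_t^\top G_t.$$
Here $r_1,\dots,r_{t-1}$ determine the transcript so far. Conditionally on them, $G_t$ is a standard Gaussian map from $V_t$ to $\mathbb R^{k-t+1}$, extended by zero.

The claim holds with $G_1=G$. For the inductive step, rotate the target space so that $G_tq_t=\chi_te_1$ with $\chi_t\ge0$. This rotation is independent of the restriction of $G_t$ to $V_{t+1}$. The first row becomes $r_t=\chi_tq_t+\zeta_t$, with $\zeta_t$ standard Gaussian in $V_{t+1}$, and the remaining rows form $G_{t+1}$. The variables $\chi_t,\zeta_t,G_{t+1}$ are conditionally independent, and the reply is $\sum_{i\le t}\langle r_i,q_t\rangle r_i$. This proves the claim.

The transcript is thus generated from independent chi variables with $k-t+1$ degrees of freedom, by a randomized rule that does not depend on $k$.

Let $\mu_j$ be the mean of the chi law with $j$ degrees of freedom. The likelihood ratio of $j+1$ against $j$ degrees of freedom is $\chi/\mu_j$. Hence $\mu_j\mu_{j+1}=j$, and the ratio has second moment
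$$\frac j{\mu_j^2}=\frac{\mu_{j+1}^2}j\le\frac{j+1}j.$$
The product over $j=n-m+1,\dots,n$ is at most $(n+1)/(n-m+1)\le1+1/25$. By Cauchy–Schwarz, the total variation distance is at most $\frac12\sqrt{1/25}=1/10$. ∎

*Proof of Theorem 4(b).* Let $m=R+1$ and $n=26m$, and draw $G=[X,-\zeta]$ with $k=n$ rows. Give each equation of $Xw=\zeta$ to $\lfloor N/n\rfloor$ devices as their only sample, and give the remaining devices the zero loss. Every minibatch then equals
$$F(w)=\frac{\lfloor N/n\rfloor}{2N}\|G(w,1)\|^2\ge\frac1{4n}\|G(w,1)\|^2.$$
Almost surely $X$ is invertible, so the problem interpolates. One query of Lemma 6 simulates each round, and a last query determines $\|G(\hat w,1)\|^2$.

If instead $k=n+1$, then $\min_w\|G(w,1)\|^2$ is a $\chi_1^2$ variable, which exceeds $0.01$ with probability at least $0.92$. By Lemma 6, for $k=n$ we have $F(\hat w)\ge1/(400n)$ with probability at least $0.82$.

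It remains to check the parameters. The kernel of $G$ is a uniformly random line containing $(w^*,1)$, so $\|w^*\|^2$ is distributed as $\chi_n^2/\chi_1^2$. Also $\mathbb P(\chi_n^2>4n)\le e^{-0.8n}$. So with probability at least $0.91$, every row of $X$ has squared norm at most $l=4n$, and $\|w^*\|^2\le B^2=400n$.

The least singular value of $X$ is at most $t/\sqrt n$ with probability at most $t$ (Edelman, 1988). So with probability at least $0.9$, $F$ is strongly convex with $\mu=1/(200n^2)$, which gives $\kappa=800n^3$.

All these events hold together with probability greater than $1/2$. Hence some fixed admissible instance has error at least $1/(400n)=\Omega(lB^2/R^3)$ with probability greater than $1/2$. ∎

### C.3 Local Protocols

*Proof of Theorem 4(c).* Let $n=R+1$, and let $v_1,\dots,v_n$ be uniformly random orthonormal vectors in $\mathbb R^d$. Define
$$\ell_1(w)=\tfrac12(1-\langle v_1,w\rangle)_+^2,\qquad \ell_i(w)=\tfrac12\Big(\langle v_{i-1}-v_i,w\rangle-\frac1{2n}\Big)_+^2\quad(2\le i\le n).$$
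Give each loss to $\lfloor N/n\rfloor$ devices, and give the remaining devices the zero loss. All losses vanish at $w^*=\sum_iv_i$, so we may take $l=2$ and $B^2=n$.

Consider a modified run in which, during round $r$, every loss $\ell_i$ with $i>r$ replies with zero value and gradient. By induction, the information shared before round $r$ depends only on the seed and $v_1,\dots,v_{r-1}$. The same holds for the queries made in round $r$ to losses with $i>r$. The output depends only on the seed and $v_1,\dots,v_{n-1}$.

For such a query $w$ and any $j\ge r$, Chebyshev's inequality gives
$$\mathbb P\Big(|\langle v_j,w\rangle|>\frac1{4n}\Big)\le\frac{16n^2\varrho^2B^2}{d-n}.$$
The same bound holds for $\langle v_n,\hat w\rangle$. There are at most $n(NER+1)$ such pairs, so for large $d$, none of these events occurs with probability at least $1/2$.

In that case all the modified replies are correct, so the modified and true runs coincide. The $n$ expressions inside the positive parts, evaluated at $\hat w$, sum to
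$$1-\langle v_n,\hat w\rangle-\frac{n-1}{2n}\ge\frac12.$$
By Cauchy–Schwarz,
$$F(\hat w)\ge\frac1{2n}\sum_i\ell_i(\hat w)\ge\frac1{16n^2}=\frac{lB^2}{32n^3}.$$
Averaging over the vectors $v_i$ yields a fixed instance on which this holds with probability at least $1/2$. ∎

## References

Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.

Axelsson, O. and Lindskog, G. (1986). On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 48.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22.

Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. (2020). The gradient complexity of linear regression. *COLT*.

Bubeck, S. and Lee, Y. T. (2016). Black-box optimization with a politician. *ICML*.

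Carmon, Y., Hausler, D., Jambulapati, A., Jin, Y., and Sidford, A. (2022). Optimal and adaptive Monteiro–Svaiter acceleration. *NeurIPS*.

Cotter, A., Shamir, O., Srebro, N., and Sridharan, K. (2011). Better mini-batch algorithms via accelerated gradient methods. *NeurIPS*.

Dekel, O., Gilad-Bachrach, R., Shamir, O., and Xiao, L. (2012). Optimal distributed online prediction using mini-batches. *JMLR*, 13.

Edelman, A. (1988). Eigenvalues and condition numbers of random matrices. *SIAM Journal on Matrix Analysis and Applications*, 9.

Garg, S. and Dereziński, M. (2026). Perfect parallelization in mini-batch SGD with classical momentum acceleration. arXiv:2605.18609.

Karmarkar, I., O'Carroll, L., and Sidford, A. (2025). Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426.

Lan, G. (2012). An optimal method for stochastic composite optimization. *Mathematical Programming*, 133.

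Liu, Y., Zhao, H., Xu, Y., Yue, P., and Fang, C. (2023). Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30.

Ma, S., Bassily, R., and Belkin, M. (2018). The power of interpolation: Understanding the effectiveness of SGD in modern over-parametrized learning. *ICML*.

McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. (2017). Communication-efficient learning of deep networks from decentralized data. *AISTATS*.

Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Novoselov, K., Dorn, Y., Dvinskikh, D., and Gasnikov, A. (2026). The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354.

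Qu, Z., Lin, K., Li, Z., Zhou, J., and Zhou, Z. (2023). A unified linear speedup analysis of federated averaging and Nesterov FedAvg. *JAIR*, 78:1143–1200. arXiv:2007.05690.

van der Hoeven, D., van Erven, T., and Kotłowski, W. (2018). The many faces of exponential weights in online learning. *COLT*.

Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

Woodworth, B. and Srebro, N. (2021). An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. *NeurIPS*.
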